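# Critical Canalizing Rules Asymptotically Maximize the Mutual Information of Random Boolean Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Canalizing functions are known to maximize the mutual information between one input and the output of a Boolean function of given mean. We prove a counterpart for networks. A random Boolean network of bounded in-degree is driven by a long stream of random bits, and $m$ of its nodes are read once. The network size tends to infinity first. The rule distribution is assumed to be nondegenerate, to have a stable mean activity, and to be the same for both signal values. At criticality the readout carries $(2+o(1))\sqrt{\kappa m}$ bits about the stream, with an explicit constant $\kappa$. Otherwise it carries $\Theta(\log m)$ bits. The critical window is described by one universal curve, with a cusp at the critical point. For a given mean activity and Derrida map, $\kappa$ increases strictly with the canalizing share of the rules' two-variable restrictions. This identifies all asymptotic maximizers for any given variance $w\le1/4$ of the zero Fourier coefficient.

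## I. Introduction

Random Boolean networks are a standard model of gene regulation [1]. They are ordered, critical or chaotic according to whether the average sensitivity $\lambda$ of their rules is below, at or above one [2], [3]. A long-standing hypothesis says that critical systems process information best [4].

Mean-field calculations and simulations support this hypothesis for the mutual information between successive values of a node [5] and between pairs of nodes [6]. Networks driven by a signal have been studied by similar means [7]–[10], as have readouts of a few nodes of continuous networks [11].

A second line of work concerns canalizing rules, which stabilize the dynamics [12]. Klotz, Kracht, Bossert and Schober [13] proved that they maximize the mutual information between one input and the output when the zero Fourier coefficient is fixed. Their result motivated the Courtade–Kumar conjecture [14], which has recently been proved (see, e.g., [15], [16]). These results concern a single function. The question behind [13] was how canalization, criticality and information are related in a network.

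We answer this question for the information that $m$ nodes of a large random network hold about a driving signal. Wiring and rules are drawn once and stay fixed, and the network size tends to infinity before $m$ does. For every ensemble satisfying Definition 2, we find the order of growth of this information. In the critical window we find its exact leading term. We then maximize the leading term over all these ensembles. To our knowledge, neither the leading term nor the extremal property of canalization was known.

The proofs use the recursion for local biases that also appears in [6]. Pemantle and Ward [17] studied its moments for random AND/OR trees. Bounding mutual information by covering the parameter space is in the spirit of [18], and our comparison of ensembles uses the $\chi^2$ form of the less-noisy order [19].

Section II fixes the model. Section III treats noncritical networks, the critical window and the maximization, in this order. Section IV discusses the results, and the Appendix contains four lemmas.

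## II. Basic Definitions and Notation

### A. Boolean Functions and Fourier Analysis

A Boolean function (BF) $F:\{-1,+1\}^n\to\{-1,+1\}$ is identified with its multilinear extension. For independent inputs of mean $\mu\in(-1,1)$, its Fourier expansion is
$$F(\mathbf x)=\sum_{S}\hat F(S)\prod_{i\in S}\frac{x_i-\mu}{\sqrt{1-\mu^2}}.$$
Its weight at level $k$ is $\sum_{|S|=k}\hat F(S)^2$. If the pairs $(X_i,X_i')$ are independent, with means $\mu$ and correlation coefficient $\rho$, then
$$\mathbb E[F(\mathbf X)F'(\mathbf X')]=\sum_S\hat F(S)\hat F'(S)\rho^{|S|}.\tag{1}$$

Entropy $H$ and mutual information $MI$ are measured in bits. With $h$ the binary entropy function, put
$$\Psi(z)=h\Big(\frac{1+z}2\Big)=\frac1{\ln2}\sum_{k\ge1}\frac{1-z^{2k}}{2k(2k-1)}\ \ge\ 1-z^2.\tag{2}$$

### B. Canalizing Functions

**Definition 1.** A BF is *canalizing* if some value of some variable determines its output. It is *nested canalizing* if it inspects its variables in a fixed order and stops, with a prescribed output, as soon as one takes its designated value.

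Ten BFs of two variables depend on both variables. Eight are of *AND type*, that is, equal to AND up to negations, and these are canalizing. The other two, $\pm x_1x_2$, are of *XOR type* and are not canalizing. No two-variable restriction of a nested canalizing function is of XOR type.

### C. Random Boolean Networks

A *rule* is a pair $(f_+,f_-)$ of BFs of $K$ variables. An *ensemble* is a distribution on rules together with a mean activity $\mu\in(-1,1)$.

Each of $N$ nodes independently draws a rule and $K$ independent uniformly chosen regulators. Call the resulting network $\mathcal G$. The initial values are independent with mean $\mu$. In a step with signal value $u\in\{-1,+1\}$, every node applies its function $f_u$ to the current values of its regulators. Let $\bar f(z)=\mathbb Ef_+(z,\dots,z)$.

**Definition 2.** An ensemble is *admissible* if:

1. $f_+$ and $f_-$ have the same distribution;
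2. $\bar f(\mu)=\mu$ and $|\bar f'(\mu)|<1$;
3. both $\hat f_+(\emptyset)+\hat f_-(\emptyset)$ and $\hat f_+(\emptyset)-\hat f_-(\emptyset)$ have positive variance, and $f_+$ is nonconstant with positive probability.

All ensembles below are admissible. Let $A_k$ and $B_k$ be the expected level-$k$ weights of $(f_++f_-)/2-\mu$ and $(f_+-f_-)/2$, divided by $1-\mu^2$. Then $A_0,B_0>0$, and the numbers $W_k=A_k+B_k$ sum to one.

Consider two runs of a node whose inputs have correlation $\rho$. By (1), the outputs have correlation
$$\varphi(\rho)=\sum_kW_k\rho^k$$
if the signal values agree. This is the Derrida map [2]. If they differ, the correlation is $\sum_k(A_k-B_k)\rho^k$, and
$$\Big|\sum_k(A_k-B_k)\rho^k\Big|\le\bar\rho:=1-2\min(A_0,B_0)<1.\tag{3}$$

The *sensitivity* $\lambda=\varphi'(1)$ is the expected number of pivotal regulators. It splits into activating and inhibiting parts:
$$\lambda=\lambda_++\lambda_-,\qquad\bar f'(\mu)=\lambda_+-\lambda_-.$$
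The ensemble is *critical* if $\lambda=1$.

Restrict $f_+$ to a pair of variables by drawing the others independently with mean $\mu$. Let $a$ and $b$ be the expected numbers of pairs whose restriction is of AND type and of XOR type. The squared mixed derivative equals $1/4$ and $1$ in these cases, and $0$ otherwise. Parseval's identity gives
$$\sigma:=\frac a4+b=\frac1{1-\mu^2}\sum_k\binom k2W_k.$$
For a critical ensemble,
$$(1-\mu^2)\sigma\ge\sum_{k\ge2}(k-1)W_k=W_0>0,\tag{4}$$
and we call $\theta=a/(4\sigma)$ its *canalizing share*. Thus $\theta=1$ exactly when all two-variable restrictions are almost surely canalizing.

## III. Mutual Information of Boolean Networks

Drive the network with independent uniform bits $\mathbf U=(U_1,\dots,U_T)$. They are indexed by age, so $U_1$ is applied last. Let $\mathbf Y$ be the final values of nodes $1,\dots,m$. The observer knows $\mathcal G$ but not the initial state. We study
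$$C=\lim_{N\to\infty}MI(\mathbf U;\mathbf Y\mid\mathcal G),\qquad D=\lim_{N\to\infty}\sum_{\tau=1}^TMI(U_\tau;\mathbf Y\mid\mathcal G).$$
The quantity $D$ sums the single-input measure of [13]. Independence gives $D\le C$. Throughout, $L=\sqrt m$, and $m\to\infty$ with $T/L\to\infty$.

For fixed $m$ and $T$, the ancestors of the observed nodes up to generation $T$ are distinct with probability tending to one. Both measures are bounded by $T$. The limits therefore exist, and we may take $\mathcal G$ to consist of $m$ independent $K$-ary trees of depth $T$. Nodes at depth $\tau-1$ receive $U_\tau$.

Consider one tree, with root value $Y$. Given $\mathbf U$, the values at depth $\tau$ are independent, have mean $\mu$, and are independent of the rules above them. Let $F_\tau$ be the BF that maps them to $Y$, and set
$$M_\tau=\hat F_\tau(\emptyset),\qquad p_\tau(y)=\frac{1+yM_\tau}2,\qquad e_\tau=\min_yp_\tau(y).$$
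Then $M_\tau$ is the conditional mean of $Y$ given $\mathbf U$ and the rules of depth less than $\tau$, so it is a martingale. Its law does not depend on $\mathbf U$ or $T$. Indeed, $M_0=\mu$, and $M_{\tau+1}$ is distributed as $f_+$ evaluated at $K$ independent copies of $M_\tau$.

The sequences $\eta_\tau=\mathbb E\Psi(M_\tau)$ and $v_\tau=\mathbb E[1-M_\tau^2]$ are nonincreasing, and $v_\tau\le\eta_\tau$. Writing $\varphi^\tau$ for iterates, we have
$$v_\tau=(1-\mu^2)(1-\varphi^\tau(0)),\qquad v_{\tau+1}=\lambda v_\tau-\sigma v_\tau^2+O(v_\tau^3).\tag{5}$$

Since $H(\mathbf Y\mid U_{\le\tau},\mathcal G)\le m\eta_\tau$ and $H(\mathbf Y\mid\mathbf U,\mathcal G)=m\eta_T$,
$$C=H(\mathbf Y\mid\mathcal G)-m\eta_T\le\tau+m(\eta_\tau-\eta_T),\tag{6}$$
$$\sum_{j>\tau}MI(U_j;\mathbf Y\mid\mathcal G)\le MI(\mathbf U;\mathbf Y\mid U_{\le\tau},\mathcal G)\le m(\eta_\tau-\eta_T).\tag{7}$$

We also have, for $0<\delta\le1/2$,
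$$\eta_\tau-\eta_T\le\mathbb Eh(\min(e_\tau,\delta))+(v_\tau-v_T)/\delta.\tag{8}$$
To see this, condition on $M_\tau$. The expected loss of entropy is at most $h(e_\tau)$. It also equals the expected divergence of $p_T$ from $p_\tau$. If $e_\tau>\delta$, the $\chi^2$ bound shows that this divergence is at most $(M_T-M_\tau)^2/\delta$.

### A. Mutual Information away from Criticality

Let $q$ be the smallest fixed point of $\varphi$ in $[0,1]$, and let $\lambda_*=\varphi'(q)$. If $\lambda\ne1$, then $0<\lambda_*<1$. If $\lambda<1$, then $\lambda_*=\lambda$.

**Proposition 1.** *Fix an admissible ensemble with $\lambda\ne1$, and let $\ell=\ln m/\ln(1/\lambda_*)$. If $\lambda<1$, then $C\sim D\sim\ell$. If $\lambda>1$, then*
$$(1-o(1))\ell\le D\le C\le(2+o(1))\ell.$$

*Proof.* For $\lambda<1$, Lemma 1 gives $\eta_\tau\le\lambda^\tau$. For $\lambda>1$, convexity of $\varphi$ gives $v_\tau-v_T\le\lambda_*^\tau$. Taking $\delta=\lambda_*^{\tau/2}/2$ in (8) yields $\eta_\tau-\eta_T=O(\tau\lambda_*^{\tau/2})$. Both upper bounds now follow from (6).

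For the lower bound we decode $U_1,U_2,\dots$ in turn. Let $M^\pm$ be the values of $M_\tau$ computed from the true $U_{<\tau}$ and the hypotheses $U_\tau=\pm1$. Given $\mathbf U$,
$$\Delta_\tau:=\mathbb E(M^+-M^-)^2=2(1-\mu^2)\big[\varphi^{\tau-1}(A_0+B_0)-\varphi^{\tau-1}(A_0-B_0)\big].$$
The iterates have nonnegative coefficients. The bracket is therefore at least $\min(A_0,B_0)$ times the derivative of $\varphi^{\tau-1}$ at $\max(A_0,B_0)$. The orbit of this point converges to $q$, so $\Delta_\tau\ge\lambda_*^{\tau+o(\tau)}$.

The statistic
$$\big(Y-\tfrac12(M^++M^-)\big)(M^+-M^-)$$
has conditional mean $U_\tau\Delta_\tau/2$ and second moment at most $4\Delta_\tau$. By Chebyshev's inequality, the sign of its sum over the $m$ trees differs from $U_\tau$ with probability at most $16/(m\Delta_\tau)$. For fixed $\delta>0$, these probabilities sum to $o(1)$ over $\tau\le(1-\delta)\ell$. Fano's inequality completes the proof. ∎

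### B. Mutual Information in the Critical Window

Let $c^{(k)}_{ij}$ be the coefficient of $z_1^{2i}z_2^{2j}$ in $\big((1+z_1+z_2-z_1z_2)/2\big)^{2k}$. For $\theta\in[0,1]$, put
$$J_k(R_1,\dots,R_k)=R_k-4\theta\sum_{i,j=1}^kc^{(k)}_{ij}R_iR_j-(1-\theta)R_k^2.$$
Set $R_1^*=1$. For $k\ge2$, let $R_k^*$ be the root of $J_k(R_1^*,\dots,R_{k-1}^*,\cdot)$ in $[1,k]$. Define
$$\gamma(\theta)=\frac1{\ln2}\sum_{k\ge1}\frac{R_k^*}{2k(2k-1)}.\tag{9}$$
Lemmas 2 and 3 show that the roots exist and are unique, and that the series converges.

**Theorem 1.** *Let the admissible ensemble depend on $m$, with $K$ fixed, and converge to a critical admissible ensemble. Let $\kappa=\gamma(\theta)/\sigma$, evaluated at the limit. Suppose that $(\lambda-1)\sqrt m\to\xi\in[-\infty,\infty]$, and put $s=|\xi|\sqrt\kappa/2$. Then*
$$\frac C{\sqrt{\kappa m}}\to\frac{\operatorname{arsinh}s}s+\sqrt{1+s^2}-s,\qquad\frac D{\sqrt{\kappa m}}\to\frac{\operatorname{arsinh}s}s,$$
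*where the values at $s=0$ and $s=\infty$ are given by continuity. In particular, a fixed critical ensemble has $C\sim2\sqrt{\kappa m}$ and $D\sim\sqrt{\kappa m}$.*

*Proof.* Lemma 4 covers $|\xi|=\infty$, so let $\xi$ be finite. Put $g(t)=\xi/(1-e^{-\xi t})$, read as $1/t$ if $\xi=0$. Thus $g(0)=\infty$ and $g(\infty)=\max(\xi,0)$. By Lemma 3,
$$L\eta_\tau\to\kappa g(t)\qquad\text{if }\tau/L\to t\in(0,\infty].\tag{10}$$
The function $\Phi(t)=t+\kappa g(t)$ has a unique minimizer $t_*$. Differentiation gives
$$t_*=\sqrt\kappa\,\frac{\operatorname{arsinh}s}s,\qquad\kappa\big(g(t_*)-g(\infty)\big)=\sqrt\kappa\big(\sqrt{1+s^2}-s\big).$$
By (6), it suffices to prove that $H(\mathbf Y\mid\mathcal G)/L\to\Phi(t_*)$ and $D/L\to t_*$. The upper bound on the entropy already follows from (6) and (10).

*Step 1: Competing signals.* Fix $t_1>\Phi(t_*)$ and let $n=\lfloor t_1L\rfloor$. For a set $\mathcal B$ of signal words, put
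$$Z(\mathcal B)=2^{-T}\sum_{\mathbf u\in\mathcal B}P(\mathbf Y\mid\mathbf u,\mathcal G).$$
Let $Z=P(\mathbf Y\mid\mathcal G)$ be this sum over all words. For $0\le\tau<n$, let $\mathcal B_\tau$ contain the words that first differ from $\mathbf U$ at position $\tau+1$. The remaining words contribute at most $2^{-n}$ to $Z$.

Run a tree a second time, with a word in $\mathcal B_\tau$ and an independent initial state. Given $\mathbf U$, the pairs of values at depth $\tau$ are independent of each other and of the rules above them. By (3), their correlation is at most $\bar\rho$ in absolute value.

Now condition on $\mathbf U$, on the rules of depth less than $\tau$, and on $Y=y$. By (1), the second run also outputs $y$ with probability at most
$$r_\tau(y)=p_\tau(y)+\frac{d_\tau}{4p_\tau(y)},\qquad d_\tau=\sum_{S\ne\emptyset}\hat F_\tau(S)^2\bar\rho^{|S|}.$$
Here $p_\tau(y)\le r_\tau(y)\le1$, because $r_\tau(y)$ is the exact conditional probability at correlation $\bar\rho$.

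Let $\Xi_\tau$ be the sum of $-\log_2r_\tau(Y)$ over the $m$ trees. Let $\mathcal B'_\tau\subseteq\mathcal B_\tau$ depend only on $\mathbf U$. Since the trees are independent given $\mathbf U$, the conditional mean of $Z(\mathcal B'_\tau)$ is at most $2^{-T}|\mathcal B'_\tau|2^{-\Xi_\tau}$.

Put $\tilde\eta_\tau=-\mathbb E\log_2r_\tau(Y)$. Lemma 3 gives a constant $c>0$ such that
$$\tilde\eta_\tau\ge cv_\tau\ \text{ for all }\tau,\qquad\liminf L\tilde\eta_\tau\ge\kappa g(t)\ \text{ if }\tau/L\to t\in[0,\infty).\tag{11}$$
The summands of $\Xi_\tau$ are nonnegative and i.i.d. Their second moment is at most
$$\mathbb E\sum_yp_\tau(y)\log_2^2p_\tau(y)=O\Big(\mathbb E\sqrt{1-M_\tau^2}\Big)=O(\sqrt{v_\tau}).$$
Chernoff's bound with $e^{-x}\le1-x+x^2/2$ therefore gives
$$\Pr[\Xi_\tau<(1-\delta)m\tilde\eta_\tau]\le\exp(-c'\delta^2mv_\tau^{3/2}).$$
Take $\delta=m^{-1/10}$. By Lemma 3, $Lv_\tau$ is bounded below for $\tau<n$, so the exponent is at least of order $m^{1/20}$. Markov's inequality and a union bound show that, with probability tending to one,
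$$Z(\mathcal B'_\tau)\le m\,2^{-T}|\mathcal B'_\tau|\,2^{-(1-m^{-1/10})m\tilde\eta_\tau}\qquad\text{for all }\tau<n.\tag{12}$$

*Step 2: The entropy.* By (11) and compactness,
$$\min_{\tau<n}\big[\tau+(1-m^{-1/10})m\tilde\eta_\tau\big]\ge(\Phi(t_*)-o(1))L.\tag{13}$$
Apply (12) to $\mathcal B_\tau$, for which $2^{-T}|\mathcal B_\tau|\le2^{-\tau}$. We obtain $-\log_2Z\ge(\Phi(t_*)-o(1))L$ with probability tending to one.

The variable $-\log_2Z$ is nonnegative, and its mean is $H(\mathbf Y\mid\mathcal G)\le(\Phi(t_*)+o(1))L$. Hence $-L^{-1}\log_2Z\to\Phi(t_*)$ in mean and in probability. This proves the claim for $C$.

*Step 3: Single bits.* Draw $\mathbf U'$ from the posterior given $(\mathbf Y,\mathcal G)$, conditionally independently of $\mathbf U$. It falls in $\mathcal B$ with probability $Z(\mathcal B)/Z$. Fix $\delta>0$.

If (13) is restricted to $|\tau/L-t_*|\ge\delta$, its right side increases by a positive multiple of $L$. So, with probability tending to one, the common prefix of $\mathbf U$ and $\mathbf U'$ has length within $\delta L$ of $t_*L$. Fano's inequality gives $D\ge(t_*-\delta-o(1))L$.

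Next let $\mathcal B'_\tau$ contain the words of $\mathcal B_\tau$ with $\sum_{\tau<j\le n}u_jU_j\ge\delta L$. Hoeffding's inequality gives
$$2^{-T}|\mathcal B'_\tau|\le2^{-\tau}e^{-\delta^2L/(2t_1)}.$$
By (12) and (13), the total posterior mass of these sets tends to zero in probability. Using (2),
$$\sum_{j\le n}MI(U_j;\mathbf Y\mid\mathcal G)\le\sum_{j\le n}\mathbb E\big[\mathbb E[U_j\mid\mathbf Y,\mathcal G]^2\big]=\mathbb E\sum_{j\le n}U_jU_j'\le(t_*+2\delta+o(1))L.$$
By (7) and (10), the older bits contribute at most $\big(\kappa g(t_1)-\kappa g(\infty)+o(1)\big)L$. Let $\delta\to0$ and $t_1\to\infty$. ∎

**Corollary 1.** *Consider a compact set of admissible ensembles with fixed $K$ that contains exactly one critical ensemble. Any maximizer of $C$ or of $D$ over this set satisfies $|\lambda-1|=o(m^{-1/2})$.*

*Proof.* Pass to a subsequence along which the maximizers converge and $(\lambda-1)L$ converges in $[-\infty,\infty]$. The upper bounds of Proposition 1 are locally uniform, so the limit ensemble is critical. Both curves in Theorem 1 decrease strictly in $s$. Comparison with the critical ensemble forces $s=0$. ∎

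### C. The Maximizing Ensembles

For $\theta\in[0,1]$, define an ensemble $\mathcal E_\theta$ with $K=2$ and $\mu=0$ by drawing $f_+$ and $f_-$ independently. With probability $\theta$, a function is uniform among the eight of AND type. Otherwise it is uniform among $\pm1,\pm x_1,\pm x_2,\pm x_1x_2$.

Every $\mathcal E_\theta$ is admissible and critical, and has canalizing share $\theta$. They all have the same Derrida map, $\varphi(\rho)=(1+\rho)^2/4$.

**Theorem 2.** *The function $\gamma$ is strictly increasing, and $\gamma(0)=1$. Every fixed admissible ensemble, of any in-degree, with $w=\operatorname{Var}\hat f_+(\emptyset)$ satisfies*
$$\lim\frac C{\sqrt m}=\lim\frac{2D}{\sqrt m}\le2(1-\mu^2)\sqrt{\frac{\gamma(1)}w}.\tag{14}$$
*Equality holds if and only if the ensemble is critical and, almost surely, $f_+$ has degree at most two and only canalizing two-variable restrictions.*

*For $0<w\le1/4$, the maximum $2\sqrt{\gamma(1)/w}$ over all admissible ensembles is attained by one in which $f_+$ and $f_-$ are canalizing functions of at most two variables.*

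*Proof.* We first compare the two components of $\mathcal E_\theta$ at a fixed point $\mathbf z\in[-1,1]^2$. Take $2k$ independent samples from the product distribution with mean $\mathbf z$, and count how often each of the four points occurs.

An AND-type function has one exceptional point, and $f(\mathbf z)^{2k}$ is the mean of $(-1)^{\text{count of that point}}$. The number of odd counts is $0$, $2$ or $4$. The average of $f(\mathbf z)^{2k}$ over the AND type is thus
$$\Pr[\text{all counts even}]-\Pr[\text{all counts odd}].$$
The average over the other component is the probability that the coordinatewise product of the samples is $(1,1)$. This equals
$$\Pr[\text{all counts even}]+\Pr[\text{all counts odd}].$$
Odd moments vanish in both components. Hence $\mathbb E(1-\beta f_+(\mathbf z))^{-1}$ is nonincreasing in $\theta$ for all $|\beta|<1$.

We claim that the same holds for $\mathbb E(1-\beta M_\tau)^{-1}$, by induction on $\tau$. First change the distribution of the top rule, using what was just shown. Then change its arguments one at a time. As a function of one argument, the rule is $\alpha_0+\alpha_1z$ with $|\alpha_0|+|\alpha_1|\le1$, and
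$$\frac1{1-\beta(\alpha_0+\alpha_1z)}=\frac1{1-\beta\alpha_0}\cdot\frac1{1-\beta'z},\qquad\beta'=\frac{\beta\alpha_1}{1-\beta\alpha_0}\in(-1,1).$$
The induction hypothesis applies, which proves the claim.

In $\mathcal E_\theta$ the law of $M_\tau$ is symmetric. For $0<\beta<1$, therefore,
$$\mathbb E\frac{1-M_\tau^2}{1-\beta^2M_\tau^2}=\frac1{\beta^2}-\frac{1-\beta^2}{\beta^2}\,\mathbb E\frac1{1-\beta M_\tau}$$
is nondecreasing in $\theta$. Divide by $v_\tau$, which does not depend on $\theta$, and let $\tau\to\infty$. With $\pi_\theta$ from Lemma 2, we find that
$$I_\theta(\beta)=\int\frac{\pi_\theta(dz)}{1-\beta^2z^2}$$
is nondecreasing in $\theta$. Summing the series (2) gives
$$\frac{\Psi(z)}{1-z^2}=\frac1{\ln2}\int_0^1\frac{d\beta}{(1+\beta)(1-\beta^2z^2)},\qquad\text{so}\qquad\gamma(\theta)=\frac1{\ln2}\int_0^1\frac{I_\theta(\beta)}{1+\beta}\,d\beta.$$

For strictness, note that $I_\theta(\beta)=1+\zeta\beta^2+O(\beta^4)$ with $\zeta=R_2^*-1\in[0,1]$. We have $16c^{(2)}_{11}=-12$, $16c^{(2)}_{12}=6$ and $16c^{(2)}_{22}=1$. The equation $J_2=0$ becomes
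$$4\zeta(1+\zeta)=3\theta(1-\zeta)^2.$$
Thus $\zeta$ increases strictly with $\theta$, and so does $\gamma$. At $\theta=0$ all $R_k^*$ equal one, so $\gamma(0)=1$.

For noncritical ensembles the limits in (14) vanish, by Proposition 1. For critical ensembles they equal $2\sqrt{\gamma(\theta)/\sigma}$, by Theorem 1. Since $W_0=w/(1-\mu^2)$, inequality (4) gives $\sigma\ge w/(1-\mu^2)^2$, with equality exactly when $W_k=0$ for all $k\ge3$. This proves (14) and its equality case.

To attain the maximum, take $\mu=0$ and draw $f_+$ and $f_-$ independently. Let each be uniform of AND type with probability $4w$, and uniform among $\pm x_1$ otherwise. ∎

## IV. Discussion and Conclusion

Criticality determines the order of growth of the information. Canalization then affects the leading constant in a way that the Derrida map does not detect, as the ensembles $\mathcal E_\theta$ show. The relevant property is canalization of the two-variable restrictions. It holds for nested canalizing rules, and also for all other rules that are monotone up to negating inputs.

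The advantage over unstructured rules grows with the in-degree. In Kauffman's ensemble, all truth-table entries are independent and equal $+1$ with probability $p$. Criticality means $2Kp(1-p)=1$, and then $\sigma=(K-1)/4$ and $\theta=1-1/K$. Hence
$$C\sim4\sqrt{\frac{\gamma(1-1/K)\,m}{K-1}}.$$
Now take any critical admissible ensemble of nested canalizing rules with $\mu=0$. The variables in positions $i<j$ can both matter only if the other $j-2$ earlier variables avoid their designated values. So $a\le\sum_{j\ge2}(j-1)2^{2-j}=4$ and $b=0$. It follows that
$$C\ge(2-o(1))\sqrt{\gamma(1)\,m}$$
for every $K$.

Our results depend on taking $N\to\infty$ first, and they make no claim about readouts of a fixed fraction of the network. That regime remains open here, as do noisy updates and signals whose two values induce different rule distributions.

## Appendix

Unless stated otherwise, the ensembles converge as in Theorem 1, $m$ is large, and constants do not depend on $m$ or $\tau$. The value of $c>0$ may change from line to line. Write $\varepsilon=\lambda-1$, $\varepsilon^+=\max(\varepsilon,0)$, and
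$$G_\tau(x)=\Pr[e_\tau>x],\qquad\Lambda_\tau=\int_0^{1/2}G_\tau(x)^2\,dx.$$
For $\delta\le1/2$, the Cauchy–Schwarz inequality gives
$$\mathbb Eh(\min(e_\tau,\delta))=\int_0^\delta h'(x)G_\tau(x)\,dx=O\big(\delta^{1/3}\sqrt{\Lambda_\tau}\big).\tag{15}$$

**Lemma 1.** *Every admissible ensemble satisfies $\eta_{\tau+1}\le\lambda\eta_\tau$. In the setting of Theorem 1, for all $\tau,l\ge1$ we have $\eta_\tau=O(1/\tau+\varepsilon^+)$, and some $j\in[\tau,\tau+l)$ satisfies*
$$\Lambda_j=O\big((1/\tau+\varepsilon^+)(1/l+\varepsilon^+)\big).$$

*Proof.* Let $Y$ be a function of independent $X_1,\dots,X_K$, and write $X_{-S}$ for the variables outside $S$. For disjoint $S$ and $S'$, the chain rule gives
$$H(Y\mid X_{-(S\cup S')})=H(Y\mid X_{-S})+H(Y\mid X_{-S'})-MI(X_S;X_{S'}\mid Y,X_{-(S\cup S')}).$$
Splitting off one variable at a time shows that $H(Y)\le\sum_kH(Y\mid X_{-k})$. Leaving a pair $i,j$ for last improves this to
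$$H(Y)\le\sum_kH(Y\mid X_{-k})-MI(X_i;X_j\mid Y,X_{-\{i,j\}}).\tag{16}$$
Apply this to $f_+$, with input means that are independent copies of $M_\tau$. On averaging, the left side becomes $\eta_{\tau+1}$ and the sum becomes $\lambda\eta_\tau$. This proves the first claim.

We now bound the last term of (16) from below. Since $\sigma>0$, some fixed restriction that depends on both of its variables has probability at least $c$. For suitable $y,y'$, it has a level set $E$ that contains $(y,-y')$ and $(-y,y')$ but not $(y,y')$.

Let the two inputs have laws $p$ and $p'$. Given $E$, their joint law puts no mass on $(y,y')$. Their mutual information is therefore at least the mass that the product of their conditional marginals puts there. As $\Pr[E]\le p(-y)+p'(-y')$, this restriction satisfies
$$MI(X_i;X_j\mid Y)\ge\frac{p(y)p(-y)p'(y')p'(-y')}{\Pr[E]}\ge\tfrac12\,p(y)p'(y')\min\big(p(-y),p'(-y')\big).\tag{17}$$

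Next, for either $y$ and every $x>0$,
$$\Pr[p_{\tau+1}(y)\ge c,\ p_{\tau+1}(-y)>cx]\ge c\,G_\tau(x).\tag{18}$$
Indeed, for some $y_0$, the event $\{p_\tau(y_0)\ge1/2,\ p_\tau(-y_0)>x\}$ has probability at least $G_\tau(x)/2$. The limit ensemble has $\lambda_+,\lambda_->0$, because $|\bar f'(\mu)|<1=\lambda$. So some function of probability at least $c$ has a one-variable restriction that sends $\pm y_0$ to $\pm y$. With probability at least $c$, each other input gives mass at least $c$ to the value required by this restriction, since that mass has mean at least $(1-|\mu|)/2$. These independent events imply the event in (18).

Apply (16) and (17) with copies of $p_{\tau+1}$, and integrate the tails (18). This gives
$$\eta_{\tau+2}\le\lambda\eta_{\tau+1}-c\Lambda_\tau\le\lambda^2\eta_\tau-c\Lambda_\tau.\tag{19}$$
By (15), $\Lambda_\tau\ge c\eta_\tau^2$. Hence $1/\eta_{\tau+2}\ge1/(\lambda^2\eta_\tau)+c$, and iteration gives $\eta_\tau=O(1/\tau+\varepsilon^+)$. Finally, summing (19) and using monotonicity of $\eta$ gives
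$$\sum_{j=\tau}^{\tau+l-1}\Lambda_j=O\big(\eta_\tau(1+l\varepsilon^+)\big),$$
which proves the last claim. ∎

**Lemma 2.** *The roots $R_k^*$ exist and are unique. As $\tau,m\to\infty$, the probability measures $(1-z^2)\Pr[M_\tau\in dz]/v_\tau$ converge weakly to a symmetric measure $\pi_\theta$ on $[-1,1]$. This measure is determined by*
$$\int(1+z^2+\dots+z^{2k-2})\,d\pi_\theta=R_k^*.$$
*Consequently $\gamma(\theta)=\int\Psi(z)(1-z^2)^{-1}d\pi_\theta$, with the integrand read as $+\infty$ at $\pm1$.*

*Proof.* Here $o(1)$ refers to the joint limit $\tau,m\to\infty$. The limit ensemble has $v_\tau\to0$ and, by (5), $\sum_\tau v_\tau=\infty$. Continuity and monotonicity then give $v_\tau=o(1)$. Put
$$V_k=\mathbb E[1-M_\tau^{2k}],\qquad\tilde V_k=\mathbb E[M_\tau-M_\tau^{2k+1}],\qquad R_k(\tau)=V_k/v_\tau\in[1,k].$$
Write the law of $M_\tau$ as the law on $\{-1,+1\}$ with mean $\mu$ plus a signed measure $\nu$. Then $\nu$ annihilates affine functions. Its other moments are $-V_k$ and $-\tilde V_k$, both at most $kv_\tau$ in absolute value.

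For a polynomial $\psi$ vanishing at $\pm1$, expand $\mathbb E\psi(M_{\tau+1})$ according to which arguments carry $\nu$. The term without $\nu$ vanishes, and terms with $j$ factors $\nu$ are $O(v_\tau^j)$. The terms with one factor sum to $\lambda_+\mathbb E\psi(M_\tau)+\lambda_-\mathbb E\psi(-M_\tau)$. For odd $\psi$ this gives
$$\tilde V_k(\tau+1)=\bar f'(\mu)\tilde V_k(\tau)+O(v_\tau^2).$$
Since $|\bar f'(\mu)|$ is bounded away from one and $v_{\tau+1}/v_\tau\to1$, we get $\tilde V_k=o(v_\tau)$.

In the terms with two factors we may thus symmetrize $\nu$, at a cost of $o(v_\tau^2)$. Restrictions that depend on at most one variable contribute nothing, and all AND-type restrictions contribute equally. Hence
$$V_k(\tau+1)=\lambda V_k-a\sum_{i,j=1}^kc_{ij}^{(k)}V_iV_j-bV_k^2+o(v_\tau^2).$$
Together with (5), this gives
$$R_k(\tau+1)-R_k(\tau)=\sigma v_\tau\big[J_k(R_1(\tau),\dots,R_k(\tau))+o(1)\big].\tag{20}$$

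We have $c^{(k)}_{kj}=4^{-k}\binom{2k}{2j}$. These numbers sum to $1/2-4^{-k}\ge1/4$ over $j\ge1$. So, whenever all $R_j\ge1$,
$$\partial J_k/\partial R_k\le1-2\theta-2(1-\theta)=-1.$$

Assume inductively that $R_j(\tau)\to R_j^*$ for $j<k$. Let $R_k^*$ minimize $|J_k(R_1^*,\dots,R_{k-1}^*,\cdot)|$ on $[1,k]$, and fix $\delta>0$. For $\tau\ge\tau_1$ and large $m$, the steps in (20) are smaller than $\delta$. Moreover, whenever $|R_k-R_k^*|\ge\delta$, the step moves $R_k$ toward $R_k^*$ by at least $c\delta v_\tau$.

Choose $\tau_2$ with $c\delta\sum_{\tau_1\le\tau<\tau_2}v_\tau>k$ for the limit ensemble, and hence for all large $m$. Then $R_k$ comes within $\delta$ of $R_k^*$ by time $\tau_2$, and it stays within $2\delta$. Thus $R_k\to R_k^*$.

The point $R_k^*$ is a root, since otherwise (20) and $\sum v_\tau=\infty$ would make $R_k$ unbounded for the limit ensemble. It is unique by the derivative bound. All moments of the measures now converge, the odd ones to zero, and weak convergence follows. The ensembles $\mathcal E_\theta$ cover every $\theta$, and (2) gives the formula for $\gamma$. ∎

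**Lemma 3.** *We have $\gamma(\theta)<\infty$. If $\xi$ is finite and $\tau/L\to t\in(0,\infty]$, then $Lv_\tau\to g(t)/\sigma$. For finite $\xi$, (10) and (11) hold.*

*Proof.* Convexity of $\varphi$ gives $v_{\tau+1}\ge(1-W_0)v_\tau$. We may therefore invert (5):
$$\frac1{v_{\tau+1}}=\frac1{\lambda v_\tau}+\frac\sigma{\lambda^2}+O(v_\tau).$$
For finite $t$, iteration gives
$$\frac1{Lv_\tau}\to\sigma\int_0^te^{-\xi x}\,dx=\frac\sigma{g(t)}.$$
If $\varepsilon>0$, then $v_\infty=\lim_\tau v_\tau$ is positive, and (5) gives
$$\sigma v_\infty\sim\varepsilon,\qquad1-\lambda_*\sim\varepsilon.\tag{21}$$
Monotonicity and (21) settle the case $t=\infty$.

The function $\Psi(z)/(1-z^2)$ is lower semicontinuous. Lemma 2 therefore gives $\liminf\eta_\tau/v_\tau\ge\gamma(\theta)$, which is the lower bound in (10). The limit ensemble has $\eta_\tau=O(1/\tau)=O(v_\tau)$ by Lemma 1, so $\gamma(\theta)$ is finite.

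For the upper bound in (10), fix $0<t'<t''<t$. Lemma 1 provides $j\in[t'L,t''L]$ with $\Lambda_j=O(L^{-2})$. Split
$$h(e_j)=h(\min(e_j,\delta))+\max\big(h(e_j)-h(\delta),0\big).$$
By (15), the first part has mean $O(\delta^{1/3}/L)$. The second part, divided by $1-M_j^2$, is a continuous function of $M_j\in[-1,1]$, so Lemma 2 applies to it. Since $\eta_\tau\le\eta_j$,
$$\limsup L\eta_\tau\le\kappa g(t')+O(\delta^{1/3}).$$
Let $\delta\to0$ and then $t'\to t$.

For (11), convexity gives
$$\mathbb Ed_\tau=(1-\mu^2)\big(\varphi^\tau(\bar\rho)-\varphi^\tau(0)\big)\le\bar\rho\,v_\tau.$$
Hence
$$\tilde\eta_\tau\ge\mathbb E[1-r_\tau(Y)]=\tfrac12(v_\tau-\mathbb Ed_\tau)\ge\tfrac12(1-\bar\rho)v_\tau.$$
This proves the first claim in (11). By monotonicity of $v_\tau$, it also proves the case $t=0$.

Now let $0<t<\infty$. Choose a fixed $j_0$ with $\varphi^{j_0}(0)\ge\bar\rho$ for all large $m$. By (5),
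$$\mathbb Ed_\tau\le v_\tau-v_{\tau+j_0}=O(L^{-2}).$$
Truncate the series of $-\ln r$ after $k$ terms, and use $(1-r)^j\ge(1-p)^j-j(r-p)$ for $p\le r\le1$. This gives
$$\tilde\eta_\tau\ln2\ge\mathbb E\sum_y\sum_{j=1}^k\frac{p_\tau(y)(1-p_\tau(y))^j}j-\frac k2\,\mathbb Ed_\tau.$$
Divided by $1-M_\tau^2$, the double sum is a polynomial in $z=M_\tau$. As $k\to\infty$, it increases to $\Psi(z)\ln2/(1-z^2)$. Multiply by $L$, apply Lemma 2 for fixed $k$, and let $k\to\infty$. ∎

**Lemma 4.** *If $|\xi|=\infty$, then $C=o(L)$.*

*Proof.* Fix $t>0$ and let $\tau=\lceil tL\rceil$, so that $|\varepsilon|\tau\to\infty$. If $\varepsilon<0$, Lemma 1 gives $\eta_{2\tau}\le\lambda^\tau\eta_\tau=o(1/L)$.

If $\varepsilon>0$, Lemma 1 gives $v_\tau=O(\varepsilon)$ and some $j\in[2\tau,3\tau)$ with $\Lambda_j=O(\varepsilon^2)$. By convexity and (21),
$$v_j-v_\infty\le\lambda_*^\tau v_\tau=O(\varepsilon e^{-\varepsilon\tau/2}).$$
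Taking $\delta=e^{-\varepsilon\tau/4}$ in (8) and (15) gives
$$\eta_j-\eta_T=O(\varepsilon e^{-\varepsilon\tau/12})=o(1/L).$$
In both cases (6) yields $C\le3tL+o(L)$, and $t$ is arbitrary. ∎

## References

[1] S. A. Kauffman, "Metabolic stability and epigenesis in randomly constructed genetic nets," *J. Theor. Biol.*, vol. 22, 1969.

[2] B. Derrida and Y. Pomeau, "Random networks of automata: a simple annealed approximation," *Europhys. Lett.*, vol. 1, 1986.

[3] J. F. Lynch, "Critical points for random Boolean networks," arXiv:nlin/0110036.

[4] C. G. Langton, "Computation at the edge of chaos: phase transitions and emergent computation," *Physica D*, vol. 42, 1990.

[5] B. Luque and A. Ferrera, "Measuring mutual information in random Boolean networks," arXiv:adap-org/9909004.

[6] A. S. Ribeiro, S. A. Kauffman, J. Lloyd-Price, B. Samuelsson, and J. E. S. Socolar, "Mutual information in random Boolean models of regulatory networks," *Phys. Rev. E*, vol. 77, 011901, 2008.

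[7] N. Bertschinger and T. Natschläger, "Real-time computation at the edge of chaos in recurrent neural networks," *Neural Comput.*, vol. 16, 2004.

[8] L. Büsing, B. Schrauwen, and R. Legenstein, "Connectivity, dynamics, and memory in reservoir computing with binary and analog neurons," *Neural Comput.*, vol. 22, 2010.

[9] D. Snyder, A. Goudarzi, and C. Teuscher, "Computational capabilities of random automata networks for reservoir computing," arXiv:1212.1744.

[10] C. M. S. Vibe, A. Hubin, and S. Nichele, "Optimal connectivity of random Boolean networks for reservoir computing," arXiv:2610.33498.

[11] J. Schuecker, S. Goedeke, and M. Helias, "Optimal sequence memory in driven random networks," arXiv:1603.01880.

[12] S. Kauffman, C. Peterson, B. Samuelsson, and C. Troein, "Genetic networks with canalyzing Boolean rules are always stable," *Proc. Natl. Acad. Sci. USA*, vol. 101, 2004.

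[13] J. G. Klotz, D. Kracht, M. Bossert, and S. Schober, "Canalizing Boolean functions maximize the mutual information," arXiv:1207.7193.

[14] T. A. Courtade and G. R. Kumar, "Which Boolean functions maximize mutual information on noisy inputs?" *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[15] Z. Chen, A. Gohari, A. Javanmard, H. Lin, V. Mirrokni, C. Nair, and D. P. Woodruff, "A proof of the most informative Boolean function conjecture," arXiv:2609.24931.

[16] V. K. Ky and T. Tran, "Dictators are most informative," arXiv:2609.24184.

[17] R. Pemantle and M. D. Ward, "Exploring the average values of Boolean functions via asymptotics and experimentation," in *Proc. ANALCO*, 2006.

[18] D. Haussler and M. Opper, "Mutual information, metric entropy and cumulative relative entropy risk," *Ann. Statist.*, vol. 25, 1997.

[19] A. Makur and Y. Polyanskiy, "Comparison of channels: criteria for domination by a symmetric channel," *IEEE Trans. Inf. Theory*, vol. 64, 2018.
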